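\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\imp}{imp}
\DeclareMathOperator{\sign}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Temporal Differences Reveal Hidden States:\\
Learning Finite Automata from Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cornacchia, Mikulincer and Mossel showed that a temporal-difference loss finds the few relevant coordinates of a junta when the inputs follow a random walk on the hypercube. We show that the same data suffice to learn every one-pass computation with bounded memory. The targets are automata that read $d$ bits in a known order, with $w$ states and arbitrary position-dependent transitions. Only the final output bit is observed. From independent samples this class is exponentially hard for statistical queries, and it contains a candidate weak pseudorandom function. From a random walk, a layerwise scheme that takes one gradient step per layer and rounds the result learns every such automaton in quasi-polynomial time, for fixed $w$ and with no non-degeneracy assumption. If the transitions are permutations, the target is learned exactly from $O_w(d^2\log d)$ steps by comparing samples that are two steps apart. Two is optimal: for losses that compare consecutive samples we prove an exponential statistical-query lower bound, already with four states. The main tool for the general case is a dimension-free concentration inequality for sets recognized by automata.
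\end{abstract}

\section{Introduction}

A basic obstacle to learning a long computation from its final answer is that the intermediate steps are never observed. With independent uniform inputs, no intermediate quantity need be correlated with the label, so the gradient carries almost no information about it. Positive results for such targets therefore tend to supply something more: labels for the intermediate steps~\cite{WLS23}, a curriculum of easier tasks~\cite{WNB25}, or an assumption that the hidden variables correlate with the output~\cite{MS19}.

Dependence between samples is another possible source of information, and it requires no teacher. Cornacchia, Mikulincer and Mossel~\cite{CMM26} studied it for inputs that follow a lazy random walk on the hypercube. They trained a network layerwise on a temporal-difference (TD) loss and proved that it learns $k$-juntas from $\tilde O_k(d)$ steps, whereas gradient methods of limited precision need $d^{\Omega(k)}$ steps on independent data. In their setting the walk tells the learner which coordinates matter. This leaves open whether it can also tell the learner what is being computed, when all the coordinates matter.

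We take up this question for automata with $w$ states whose transitions may depend on the position, also known as ordered read-once branching programs of width $w$. The class contains $k$-juntas ($w=2^k$), parities of any degree ($w=2$), weighted modular counters, and products in a finite group, which are a standard model of state tracking~\cite{LAG23}. From independent uniform samples it appears to be intractable even for very small $w$. Parities require $2^{\Omega(d)}$ statistical queries or exponentially fine precision~\cite{Kea98,BFJ94}. Moreover, the function that tests whether $\langle k,x\rangle \bmod 6\in\{3,4,5\}$, for a secret $k\in\{0,1\}^d$, has width six and is conjectured to be a weak pseudorandom function~\cite{BIP18}. Under that conjecture no efficient algorithm of any kind learns the class from independent samples.

We prove that a random walk removes this barrier. For every fixed $w$, the whole class is learnable in quasi-polynomial time. Its reversible members, which include all the examples just listed, are learnable from a nearly quadratic number of steps. The time lag of the loss is decisive: a lag of one step, as in~\cite{CMM26}, can be exponentially weaker than a lag of two.

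\section{Summary of Contributions}

Consider first a weighted counter, $f(x)=\varphi(\sum_i a_ix_i \bmod m)$, with unknown nonzero weights $a_i$. Finding the support achieves nothing here. Suppose, however, that within two steps of the walk $x_i$ changes from $1$ to $0$ and $x_j$ changes from $0$ to $1$. If $a_i=a_j$ the two changes cancel, and the label stays the same whatever the other bits are. If $a_i\ne a_j$ the counter moves, and the label may move with it. So the changes that reliably leave the label alone show which partial inputs lead to the same hidden state.

Our learner applies this test to its own features. It regresses the squared label increment on the features of the two samples, merges the feature values for which the predicted increment goes down, and passes the result to the next layer.

\begin{theorem}[Informal]\label{thm:informal}
Fix $w$, and let $f$ be computed by a width-$w$ automaton on $d$ bits. From one labeled trajectory of the lazy random walk, layerwise training with a TD loss
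\begin{enumerate}
\item learns $f$ to error $\varepsilon$ in time $d^{O_w(\log^4 d+\log(1/\varepsilon))}$, using lag $O_w(\log^2 d)$;
\item learns $f$ exactly from $O_w(d^2\log d)$ steps in polynomial time, using lag two, if the transitions are permutations.
\end{enumerate}
\end{theorem}

Part 1 rests on a geometric fact. The learner can only compare inputs that are close in Hamming distance, and two sets of constant measure in the hypercube can be at distance of order $\sqrt d$. We show that this cannot happen for sets recognized with few states. If $A$ is recognized by a width-$W$ automaton and $u$ is uniform, then in every dimension
\[
\pr\bigl(\dist(u,A)>s\bigr)\le \bigl(1-\pr(u\in A)\bigr)^{(s+1)/W}.
\]
In words, every $W$ bit flips are as good as an independent attempt to land in $A$. Part 2 rests on a counting argument. Many transitions cannot be read off from pairs at lag two, but at most $w^2$ of them need to be guessed, however long the automaton is.

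Section~\ref{sec:results} states these results precisely, along with a faster algorithm for automata whose states are well separated. Section~\ref{sec:lower} shows that lag two cannot be reduced to lag one.

Our algorithms are stylized. Each gradient step is followed by a discrete rounding step, so we make no claim about end-to-end SGD. The order in which the automaton reads its input is assumed known. For juntas in particular, the bound of~\cite{CMM26} is better than ours by a factor of about $d$.

\section{Related Works}

\paragraph{Learning from random walks.}
The model goes back to~\cite{AV90,BFH02}. The main positive results concern DNF formulas and decision trees~\cite{BMOS05}, agnostic learning of juntas~\cite{AM08}, and thresholds of parities~\cite{JW14}. They work by locating large Fourier coefficients. Automata need not have any: the inner product modulo two has width four, and all its coefficients have magnitude $2^{-d/2}$. Elbaz et al.~\cite{ELSW07} separated random walks from independent samples using a class built for that purpose from one-way functions. Pairs at lag $r$ can be simulated with the $r$-local queries of~\cite{AFK13}, so our upper bounds also hold in that model. To our knowledge, no subexponential algorithm was known for bounded-width automata in the random walk model.

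\paragraph{Learning automata.}
With membership and equivalence queries, automata and ordered branching programs are learnable in polynomial time~\cite{Ang87,GG95}. From independent examples, width two is learnable, while distribution-free learning of width three is as hard as learning DNF~\cite{EKR95}. The random walks of Freund et al.~\cite{FKR97} run on the state graph and reveal a label after every letter, which is much richer feedback than ours. Recent work treats random automata~\cite{Che26} and statistical-query hardness~\cite{GFNL25} under independent inputs. Our targets are worst-case. Merging prefixes that have the same future is the classical Myhill--Nerode idea, and the separation assumption in Theorem~\ref{thm:separated} is an analogue of the distinguishability condition used in state merging~\cite{RST98}.

\paragraph{Layerwise training.}
The use of a TD loss on random-walk data, with a single gradient step for feature learning, comes from~\cite{CMM26}. Layerwise guarantees for deep targets under other assumptions appear in~\cite{MS19,Dan26,RDKL26}. Our architecture for general automata is the logarithmic-depth simulation that underlies~\cite{LAG23}.

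\paragraph{Structure of branching programs.}
Hamming balls are used in hitting sets for regular programs~\cite{BRRY14} and for width three~\cite{SZ11}. Lemma~\ref{lem:minprob} is from~\cite{BRRY14}. We twice cut a computation at the times when its acceptance probability has grown by a fixed factor, an idea taken from Hoza and Zuckerman~\cite{HZ20}. We are not aware of earlier versions of Propositions~\ref{prop:conc} and~\ref{prop:heavy}.

\section{Learning Automata with a Lagged Temporal Difference Loss}\label{sec:results}

Throughout, $d,w\ge2$ and $\varepsilon,\delta\in(0,1/2)$. We write $\mu$ for the uniform measure on a cube of any dimension and $\dist$ for Hamming distance.

\paragraph{Data.} The targets are the following functions.

\begin{definition}[Automata]
A \emph{width-$w$ automaton} on $\{0,1\}^n$ consists of maps $\pi_{j,b}:[w]\to[w]$ for $j\in[n]$ and $b\in\{0,1\}$. On input $u$ it starts in state $1$ and applies $\pi_{1,u_1},\dots,\pi_{n,u_n}$ in this order. It \emph{computes} any function of its final state, and it \emph{recognizes} a set if it computes the indicator of that set. It is \emph{reversible} if all the maps are permutations.
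\end{definition}

The inputs come from the $\frac12$-lazy walk used in~\cite{CMM26}: $x^{(0)}$ is uniform on $\{0,1\}^d$, and each step replaces a uniformly chosen coordinate by a fresh uniform bit. The learner sees the inputs $x^{(t)}$ and the labels $f(x^{(t)})\in\{\pm1\}$.

A \emph{lag-$r$ pair} is $(x,x')=(x^{(t)},x^{(t+r)})$, and $\Delta\subseteq[d]$ denotes the set of coordinates where $x$ and $x'$ differ. Both $x$ and $x'$ are uniform, $\Delta$ is independent of $x$, and
\begin{equation}\label{eq:theta}
\pr(\Delta=S)\ \ge\ \theta:=(2d)^{-r}\qquad\text{whenever } |S|\le r .
\end{equation}
A \emph{batch} consists of $B$ successive pairs $(x^{(t_0+tr)},x^{(t_0+(t+1)r)})$, $0\le t<B$. Between batches we skip $\lceil d\ln(4d^2/\delta)\rceil$ steps.

\paragraph{Architecture and algorithm.}
The network is a binary tree whose nodes are intervals $I\subseteq[d]$. The root is $[d]$, the leaves are singletons, and each internal node is the disjoint union of its children $L$ and $R$. A node computes a feature $h_I(x)$, depending only on $x_I$, which is either one of finitely many \emph{symbols} or the value $\bot$, meaning that the node abstains. A leaf outputs its bit. The input of an internal node is $z_I=(h_L,h_R)$, which we set to $\bot$ if either child abstains. We identify a symbol with its one-hot vector, and $\bot$ with the zero vector.

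\begin{definition}[Lagged TD loss]
For a node $I$, an offset $\lambda\in[0,1]$ and a matrix $\Theta$, the loss on a pair $(x,x')$ is
\[
\cL_{I,\lambda}(\Theta;x,x')=\frac12\,\one\{\Delta\subseteq I\}\Bigl(\tfrac14\bigl(f(x')-f(x)\bigr)^2-\bigl[\lambda-z_I(x)^\top\Theta\, z_I(x')\bigr]\Bigr)^2 .
\]
\end{definition}

The bracket is the prediction of the squared increment. One gradient step of unit size from $\Theta=0$ gives the batch average $\hat G$ whose expectation is
\begin{equation}\label{eq:G}
G(c,c')=\E\Bigl[\bigl(\lambda-\one\{f(x)\ne f(x')\}\bigr)\,\one\{\Delta\subseteq I,\ z_I(x)=c,\ z_I(x')=c'\}\Bigr].
\end{equation}
Thus $G(c,c')>0$ when moves from $c$ to $c'$ do occur and rarely change the label. Algorithm~\ref{alg:tree} merges such symbols. The measures that it uses are computed exactly, since the measure of a value of $z_I$ is the product of the measures of its two entries.

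\begin{algorithm}[t]
\caption{Layerwise training with the lagged TD loss\\
Tree, lag $r$, batch size $B$, cutoff $\gamma$, offsets $\lambda_I$, thresholds $\kappa_I$.}\label{alg:tree}
\begin{algorithmic}[1]
\Statex \textbf{Phase 1: Learn the features}
\For{each internal node $I$, children before parents}
\State On a new batch, take one gradient step on $\cL_{I,\lambda_I}$ from $\Theta=0$, obtaining $\hat G$.
\State Join the symbols $c,c'$ of $z_I$ by an undirected edge whenever $\hat G(c,c')>\kappa_I$.
\State Let $h_I(x)$ be the connected component of $z_I(x)$ if it has measure at least $\gamma$, and $\bot$ otherwise.
\EndFor
\Statex \textbf{Phase 2: Learn the readout}
\State On a new batch, take one gradient step on $\frac12(f(x)-v^\top h_{[d]}(x))^2$ from $v=0$.
\State \textbf{Output:} $\hat f(x)=\sign(v^\top h_{[d]}(x))$, where $\sign(0)=1$.
\end{algorithmic}
\end{algorithm}

We use two trees. The \emph{balanced tree} has height $\lceil\log_2d\rceil$. In the \emph{recurrent tree}, the node $[j]$ has children $[j-1]$ and $\{j\}$. For reversible targets we use the recurrent tree and round each layer to a permutation, as in Algorithm~\ref{alg:rev}.

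\begin{algorithm}[t]
\caption{Layerwise training of a reversible recurrent network\\
Lag $2$, batch size $B$, number of heads $J$, offset $\lambda$, threshold $\kappa$.}\label{alg:rev}
\begin{algorithmic}[1]
\Statex \textbf{Phase 1: Learn the transitions} (one batch is shared by all heads and layers)
\For{each of $J$ independent heads, starting from $h_0\equiv1$, and for $j=1,\dots,d$}
\State With $z_{[j]}(x)=(h_{j-1}(x),x_j)$, take one gradient step on $\cL_{[j],\lambda}$ from $\Theta=0$, obtaining $\hat G$.
\State Find a maximum matching in the bipartite graph $\{(q,q'):\hat G((q,1),(q',0))>\kappa\}$.
\State Complete it uniformly at random to a permutation $\sigma_j$ of $[w]$.
\State Set $h_j(x)=\sigma_j^{x_j}(h_{j-1}(x))$.
\EndFor
\Statex \textbf{Phase 2: Learn the readout}
\State On a new batch, fit a readout to $h_d$ in each head, as in Algorithm~\ref{alg:tree}.
\State \textbf{Output:} the head that makes the fewest mistakes on this batch.
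\end{algorithmic}
\end{algorithm}

\paragraph{Main results.}
The first theorem makes no assumption beyond the width.

\begin{theorem}[All automata]\label{thm:main}
Let $f:\{0,1\}^d\to\{\pm1\}$ be computed by a width-$w$ automaton, and put $M=w^w$ and $N=16dM$. Run Algorithm~\ref{alg:tree} on the balanced tree, with lag $r=O(M\log^2N)$ and the parameters in~\eqref{eq:params}, which do not depend on $f$. With probability at least $1-\delta$, its output satisfies $\mu(\hat f\ne f)\le\varepsilon$. The number of steps of the walk and the running time are at most
\[
\delta^{-1}\exp\Bigl(O\bigl(M\log^5N+\log N\,\log(1/\varepsilon)\bigr)\Bigr).
\]
\end{theorem}

Call $f$ \emph{$\tau$-separated} if, for any two prefixes $u,u'$ of equal length, the functions $f(u,\cdot)$ and $f(u',\cdot)$ either coincide or differ on at least a $\tau$ fraction of the suffixes. This condition plays the role of the minimal influence in~\cite{CMM26}. It allows a much better dependence on the width.

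\begin{theorem}[Separated automata]\label{thm:separated}
Let $f$ be $\tau$-separated and computed by a width-$w$ automaton, and put $K=\log_2(dw/\varepsilon)$. Algorithm~\ref{alg:tree} on the recurrent tree, with lag $r=O(wK\log K)$ and suitable parameters, achieves $\mu(\hat f\ne f)\le\varepsilon$ with probability at least $1-\delta$. It uses $d^{O(r)}/(\tau^2\delta)$ steps and time.
\end{theorem}

For reversible automata, the exponent of $d$ does not depend on $w$ at all.

\begin{theorem}[Reversible automata]\label{thm:rev}
Let $f$ be computed by a reversible width-$w$ automaton. Run Algorithm~\ref{alg:rev} with
\[
J=\lceil w^{w^2}\ln(4/\delta)\rceil,\qquad \lambda=\frac{2^{-w^2}}4,\qquad \kappa=\frac{4^{-w^2}}{64d^2},\qquad B\ge C\,32^{w^2}d^2\log(d/\delta),
\]
where $C$ is a universal constant. With probability at least $1-\delta$ the output equals $f$ on every input. The algorithm uses $O(B)$ steps of the walk. The conclusion also holds if every batch average is replaced by an arbitrary number within $\kappa$ of its expectation.
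\end{theorem}

In all three theorems the signal lies in the expected gradient, so the guarantees hold for arbitrarily large batches.

\paragraph{Ideas of the proof.}
Two words on an interval $I$ can be exchanged without affecting $f$ if they induce the same map on the states, and there are at most $M=w^w$ such maps. Ideally $h_I$ would compute this map. There are two difficulties.

The first is that equivalent words may be far apart, in which case no pair of samples compares them. This is where we need concentration.

\begin{proposition}[Dimension-free concentration]\label{prop:conc}
If $A\subseteq\{0,1\}^n$ is recognized by a width-$W$ automaton, then for every integer $s\ge0$,
\[
\mu\{u:\dist(u,A)>s\}\le(1-\mu(A))^{(s+1)/W}.
\]
\end{proposition}

The second is that errors are amplified. States that differ only on very rare suffixes get merged by mistake, and this contaminates later tests. The inputs on which earlier layers abstain can also cut the paths that connect equivalent words. Each layer may therefore multiply the error by a large factor. The balanced tree has only $\log d$ layers, so this is affordable provided that the factor does not grow as the error shrinks. We obtain such a factor from Proposition~\ref{prop:heavy}, which applies to arbitrary partitions of the cube: if a partition rarely separates nearby equivalent words, then its small cells have small total measure.

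\section{Lower Bounds for One-Step Losses}\label{sec:lower}

We model large-batch training in the usual way~\cite{Kea98,AKM21}. A \emph{lag-$r$ query} is a function $\psi(x,f(x),x',f(x'))\in[-1,1]$ of a labeled lag-$r$ pair. It is answered with \emph{precision} $\xi$ if the answer is within $\xi$ of $\E\psi$. A step of gradient descent with clipped gradients makes one such query per parameter. Lag-one queries cover all pointwise losses, the TD loss of~\cite{CMM26}, and every other loss on consecutive samples.

For $g:\{0,1\}^{d-1}\to\{\pm1\}$, define
\[
f_g(x)=\begin{cases} g(x_1,\dots,x_{d-1}) & \text{if $x$ has even weight},\\ 1&\text{otherwise.}\end{cases}
\]
If $g$ is computed by a reversible automaton of width $w$, then $f_g$ is computed by one of width $2w$.

\begin{theorem}[Lag one is not enough]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item A labeled lag-one pair for $f_g$ can be generated in time $O(d)$ from one uniform example $(Z,g(Z))$.
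\item Suppose that an algorithm makes $T$ adaptive lag-one queries of precision $\xi$, and learns every reversible width-four automaton to error less than $1/8$ with probability at least $1/2$. Then $T/\xi^2\ge2^{d-2}-4$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:rev}, the same class is learned exactly with $O(d)$ lag-two queries of precision $\Omega(d^{-2})$. Part 1 also applies to the candidate of~\cite{BIP18}. If that candidate is secure, then no efficient algorithm learns reversible automata of width twelve from independent lag-one pairs.

\begin{remark}[Small batches]
Theorem~\ref{thm:lower} concerns expected gradients and independent pairs. It does not cover small-batch SGD run along the trajectory, whose parameters can remember earlier samples and so create a longer lag.
\end{remark}

\section{Conclusion}

A random walk exposes enough of the hidden state of a bounded-memory computation to learn it from its final output alone. The gain over independent samples is nearly exponential for statistical queries, and it depends sharply on the lag of the loss.

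We did not obtain polynomial time for all automata of fixed width, and we regard this as the main open problem. A first step would be to prove Proposition~\ref{prop:heavy} with a radius that depends only on $M$. It is also open whether the results extend to an unknown reading order or to automata on trees, and whether the rounding steps can be replaced by ordinary training of a recurrent network.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}

We use repeatedly that a Hamming ball of radius $s$ in $\{0,1\}^n$ has at most $(n+1)^s$ points. The geometric input to the proof is the following statement, proved in Appendix~\ref{app:conc}.

\begin{proposition}[Nearly invariant partitions have large cells]\label{prop:heavy}
Let $N=16dM$. There is an integer $r=O(M\log^2N)$, depending only on $d$ and $M$, with the following property. Let $\Phi(u)$ be the final state of a width-$M$ automaton on $\{0,1\}^n$, where $1\le n\le d$. Let $h$ be any function on $\{0,1\}^n$, and put
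\[
X=\{u:\ h(u)\ne h(u')\text{ for some $u'$ with }\dist(u,u')\le r\text{ and }\Phi(u')=\Phi(u)\}.
\]
If $U$ is a nonempty union of level sets of $h$ and $\mu(U)\ge N^r\mu(X)$, then one of these level sets has measure at least $(\mu(U)/N)^5$.
\end{proposition}

Take this $r$ as the lag, let $\theta$ be as in~\eqref{eq:theta}, and let $H=\lceil\log_2d\rceil$. For $0\le\ell\le H$ define, in this order,
\begin{equation}\label{eq:params}
\begin{aligned}
K_1&=5N^{2r}, &\qquad a_\ell&=\tfrac\varepsilon3K_1^{\ell-H}, &\qquad \gamma&=(a_0/N)^5,\\
\beta&=\theta a_0\gamma^4, & K_2&=2+16/(\beta\gamma^2), & e_\ell&=\tfrac\varepsilon3K_2^{\ell-H}.
\end{aligned}
\end{equation}
At a node $I$ of height $\ell+1$ we use $\lambda_I=16e_\ell/\beta$ and $\kappa_I=5e_\ell$. Note that $\lambda_I\le e_{\ell+1}\le1$. The batch size is $B=\lceil6d^2/(\gamma^4e_0^2\delta)\rceil$.

\subsection{Accuracy of the gradients}

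\begin{lemma}\label{lem:sampling}
Suppose that an algorithm uses at most $d$ batches. On each it averages at most $E$ functions of a pair, with values in $[-1,1]$, chosen on the basis of the earlier batches. If $B\ge6d^2E/(\xi^2\delta)$, then with probability at least $1-\delta$ every average is within $\xi$ of its expectation under a stationary pair.
\end{lemma}

\begin{proof}
During the steps skipped between batches, every coordinate is refreshed except with probability $\delta/(4d)$. At a total cost of $\delta/4$, we may therefore assume that each batch starts from a uniform point independent of the earlier batches. The walk is reversible, and its nontrivial eigenvalues lie in $[0,1-1/d]$. By the Markov property, two terms of an average that are $k\ge1$ positions apart have covariance at most $(1-1/d)^{k-1}$. Each average thus has variance at most $(1+2d)/B\le3d/B$. Chebyshev's inequality and a union bound over $dE$ averages give a failure probability of at most $\delta/2$.
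\end{proof}

\subsection{One layer of Phase 1}

For $u,u'\in\{0,1\}^I$ let
\[
\rho(u,u')=\pr_y\bigl(f(u,y)\ne f(u',y)\bigr),
\]
where $y$ is a uniform assignment to the coordinates outside $I$. This is a pseudometric. Let $\Phi(u):[w]\to[w]$ be the composition of the target's transitions along $u$. Then $\Phi$ is the final state of an automaton of width $M=w^w$, and $\Phi(u)=\Phi(u')$ implies $\rho(u,u')=0$.

Let $h$ be a feature on $I$. For symbols $c,c'$ of $h$, let $\bar\rho(c,c')$ be the mean of $\rho(u,u')$ over independent uniform $u\in h^{-1}(c)$ and $u'\in h^{-1}(c')$. It is symmetric and satisfies the triangle inequality. Given a uniform $u$, let $\tilde u$ be uniform among the words with the same symbol, and let $\tilde u=u$ if $h(u)=\bot$. Then $\tilde u$ is uniform as well. The \emph{impurity} of $h$ is
\[
\imp(h)=\E\rho(u,\tilde u)=\sum_c\mu(h=c)\,\bar\rho(c,c).
\]
Call $h$ \emph{$\ell$-good} if all its symbols have measure at least $\gamma$, $\mu(h=\bot)\le a_\ell$, and $\imp(h)\le e_\ell$. The leaves are $0$-good, and an $\ell$-good feature is $(\ell+1)$-good.

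\begin{lemma}\label{lem:layer}
Let $I$ have height $\ell+1$. If $h_L$ and $h_R$ are $\ell$-good and $|\hat G-G|\le e_0$ entrywise, then $h_I$ is $(\ell+1)$-good.
\end{lemma}

\begin{proof}
Write $a=a_\ell$, $e=e_\ell$, $\lambda=\lambda_I$ and $z=z_I$. The feature $z$ has at most $\gamma^{-2}$ symbols, and $\mu(z=\bot)\le2a$. We can resample $u=(u_L,u_R)$ by resampling first $u_L$ and then $u_R$. Since $\tilde u_L$ is uniform, each of the two changes happens in a uniform context. Hence
\[
\imp(z)\le\imp(h_L)+\imp(h_R)\le2e.
\]

\emph{The gradient.} Put $\iota(u)=\E[\rho(u,\tilde u)\mid u]$, where we resample with respect to $z$. If $z(u)=c$ and $z(u')=c'$, the triangle inequality gives $|\rho(u,u')-\bar\rho(c,c')|\le\iota(u)+\iota(u')$. Let
\[
\cE_{cc'}=\{\Delta\subseteq I,\ z(x)=c,\ z(x')=c'\}.
\]
Both $x_I$ and $x'_I$ are uniform, so every event $\cE\subseteq\cE_{cc'}$ satisfies
\begin{equation}\label{eq:compare}
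\bigl|\E[\one_\cE\,\rho(x_I,x_I')]-\pr(\cE)\,\bar\rho(c,c')\bigr|\le2\imp(z)\le4e .
\end{equation}
Given $x_I$ and $\Delta\subseteq I$, the two labels differ with probability $\rho(x_I,x'_I)$. By~\eqref{eq:G} and~\eqref{eq:compare},
\begin{equation}\label{eq:Ghat}
\bigl|\hat G(c,c')-\pr(\cE_{cc'})\bigl(\lambda-\bar\rho(c,c')\bigr)\bigr|\le5e .
\end{equation}

\emph{The impurity stays small.} The threshold is $5e$, so by~\eqref{eq:Ghat} every edge has $\bar\rho(c,c')<\lambda$. Distinct symbols in one component therefore have $\bar\rho(c,c')\le\lambda\gamma^{-2}$. The terms with $c=c'$ contribute at most $\imp(z)$ to $\imp(h_I)$. Hence
\[
\imp(h_I)\le2e+\lambda\gamma^{-2}=K_2e=e_{\ell+1}.
\]

\emph{Nearby equivalent words are merged.} Let $X_{cc'}$ be the set of $u$ with $z(u)=c$ for which some $u'$ has $z(u')=c'$, $\dist(u,u')\le r$ and $\Phi(u')=\Phi(u)$. We claim that $c$ and $c'$ are joined if $\mu(X_{cc'})\ge a_0\gamma^4$. Indeed, by~\eqref{eq:theta} the event $\cE=\cE_{cc'}\cap\{\Phi(x_I)=\Phi(x'_I)\}$ then has probability at least $\beta$. As $\rho$ vanishes on $\cE$, inequality~\eqref{eq:compare} gives $\bar\rho(c,c')\le4e/\beta=\lambda/4$. By~\eqref{eq:Ghat},
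\[
\hat G(c,c')\ge\tfrac34\beta\lambda-5e=7e>\kappa_I.
\]

\emph{Few inputs are discarded.} Let $h(u)$ be the component of $z(u)$, with $\bot$ treated as one more value, and let $X$ be the set in Proposition~\ref{prop:heavy}. A point of $X$ either lies within distance $r$ of $\{z=\bot\}$, or belongs to $X_{cc'}$ for one of the at most $\gamma^{-4}$ pairs that are not joined. Thus
\[
\mu(X)\le2aN^r+a_0\le3aN^r.
\]
Let $U$ be the union of the components of measure less than $\gamma$. If $\mu(U)>3aN^{2r}$, then Proposition~\ref{prop:heavy} gives a component inside $U$ of measure at least $(a_0/N)^5=\gamma$, which is impossible. Therefore
\[
\mu(h_I=\bot)\le2a+3aN^{2r}\le K_1a=a_{\ell+1}.
\]
The symbols of $h_I$ have measure at least $\gamma$ by construction.
\end{proof}

\subsection{Finishing the proof}

Every batch is used for at most $\gamma^{-4}$ averages. By Lemma~\ref{lem:sampling}, with probability at least $1-\delta$ they are all accurate to within $e_0$. On this event, Lemma~\ref{lem:layer} shows by induction that $h=h_{[d]}$ is $H$-good.

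At the root, $\rho(u,u')=\one\{f(u)\ne f(u')\}$. If $f=1$ on a fraction $p$ of $h^{-1}(c)$, then $\bar\rho(c,c)=2p(1-p)\ge\min(p,1-p)$. So predicting the majority label of each symbol has error at most $a_H+e_H=2\varepsilon/3$. The readout weight $v_c$ is within $e_0$ of $\E[f\one\{h=c\}]$. If its sign is wrong, the additional error is $|\E[f\one\{h=c\}]|\le e_0$. There are at most $1/\gamma$ symbols and $e_0/\gamma\le\varepsilon/3$, so the total error is at most $\varepsilon$.

Finally, $\log K_1=O(M\log^3N)$. Hence $\log(1/a_0)$, $\log(1/\gamma)$ and $\log K_2$ are all $O(M\log^4N+\log(1/\varepsilon))$, and $\log(1/e_0)$ is at most $O(\log N)$ times this quantity. This gives the stated bound on the number of steps and on the running time. \qed

\section{Concentration for Automata (Proofs of Propositions~\ref{prop:conc} and~\ref{prop:heavy})}\label{app:conc}

\subsection{The concentration inequality}

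\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Let $g_i(q)$ be the probability that the automaton rejects when it starts in state $q$ at time $i$ and reads uniform bits. This is the average of $g_{i+1}$ over the two successors of $q$. For a uniform $u$, let $S_i^k$ be the set of states reached at time $i$ by words within distance $k$ of $u_{\le i}$. Define
\[
m_i^k=\min_{q\in S_i^k}g_i(q),\qquad Z_i=\prod_{k=0}^s\bigl(m_i^k\bigr)^{1/W}.
\]
Then $Z_0=(1-\mu(A))^{(s+1)/W}$ and $Z_n=\one\{\dist(u,A)>s\}$. It suffices to show that $(Z_i)$ is a supermartingale.

Condition on $u_{\le i}$. The sequence $m_i^0\ge m_i^1\ge\cdots$ takes at most $W$ distinct values. So the set
\[
D=\{0\}\cup\{1\le k\le s:\ m_i^k<m_i^{k-1}\}
\]
has at most $W$ elements.

If $k\notin D$, the minimum $m_i^k$ is attained at a state of $S_i^{k-1}$. One flip is still available there, so both successors of this state lie in $S_{i+1}^k$. Hence $m_{i+1}^k\le m_i^k$ for both values of $u_{i+1}$.

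If $k\in D$, the successor of a minimizing state under the bit $u_{i+1}$ lies in $S_{i+1}^k$. Hence $\E[m_{i+1}^k\mid u_{\le i}]\le m_i^k$. Since $|D|\le W$, H\"older's inequality gives
\[
\E\Bigl[\prod_{k\in D}(m_{i+1}^k)^{1/W}\Bigm|u_{\le i}\Bigr]\le\prod_{k\in D}(m_i^k)^{1/W}.
\]
Together the two cases yield $\E[Z_{i+1}\mid u_{\le i}]\le Z_i$.
\end{proof}

For small sets we apply the inequality in rounds, doubling the acceptance probability in each.

\begin{lemma}\label{lem:steer}
Let $A$ be recognized by a width-$W$ automaton and have $\mu(A)\ge\alpha$, where $\alpha,\eta\in(0,1/2]$. Put $k=\lceil\log_2(1/\alpha)\rceil$ and $s=k\lceil4(W+1)\ln(k/\eta)\rceil$. Then $\mu\{u:\dist(u,A)>s\}\le\eta$.
\end{lemma}

\begin{proof}
Call the acceptance probability of a state its \emph{value}. Along a uniform input the value is a martingale that ends in $\{0,1\}$ and at most doubles in one step. Fix a state $q$ at time $i$ with value $b>0$. Let $A'$ be the set of continuations from $q$ that visit a state of value at least $\min(2b,1)$. At the first such visit the value is at most $4b$, and without a visit it ends at $0$. By optional stopping, $\mu(A')\ge1/4$. The set $A'$ is recognized with width $W+1$. By Proposition~\ref{prop:conc}, a uniform continuation is within distance $s/k$ of $A'$, except with probability at most
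\[
(3/4)^{s/(k(W+1))}\le\eta/k.
\]

In that case, let $j\ge i$ be the first time at which $u_{(i,j]}$ is within distance $s/k$ of a word leading from $q$ to a state of value at least $\min(2b,1)$. Move to such a state, chosen as a function of $u_{\le j}$. Since $j$ is a stopping time, the remaining bits are uniform and we can repeat the argument. After $k$ successful rounds from the initial state we have used at most $s$ flips and reached value $1$. From there every continuation is accepted.
\end{proof}

\subsection{Nearly invariant partitions}

\begin{proof}[Proof of Proposition~\ref{prop:heavy}]
Let $\alpha=N^{-3}$, let $s$ be given by Lemma~\ref{lem:steer} with $W=M$ and $\eta=N^{-7}$, and put $r=2s+1$. Then $s\ge5$ and $r=O(M\log^2N)$. We will cut a typical $u\in U$ into few segments, and show that reading one segment increases the conditional probability of the level set of $u$ by a factor of at most $N^5$.

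Fix $0\le i<j\le n$ and $u\in\{0,1\}^n$, and call $u_{(i,j]}$ a \emph{segment} of $u$. Its \emph{fiber} $F$ is the set of words on $(i,j]$ that lead from the state of $u$ at time $i$ to the state of $u$ at time $j$. For a word $v$ on $(i,j]$, the \emph{hybrids} of $u$ and $v$ are the at most $n+1$ words obtained from $u$ by overwriting the coordinates in $(i,t]$ with those of $v$, for $i\le t\le j$. If $u$ and $v$ are independent and uniform, then so is each hybrid.

Say that $v$ is \emph{linked} to $u$ if every hybrid, restricted to $(i,j]$, is within distance $s$ of $F$. The segment is \emph{typical} if $\mu(F)\ge\alpha$ and a uniform $v$ fails to be linked with probability at most $\alpha/2$. This depends only on the segment and on the state at time $i$.

\emph{Step 1: Uniform segments are typical.} Fix the state at time $i$. The words on $(i,j]$ split into at most $M$ fibers. Consider one fiber $F$ with $\mu(F)\ge\alpha$. By Lemma~\ref{lem:steer}, two independent uniform words have a hybrid at distance more than $s$ from $F$ with probability at most $(n+1)\eta$. By Markov's inequality, the atypical segments in $F$ have measure at most $2(n+1)\eta/\alpha\le\alpha$. Every other fiber has measure less than $\alpha$. So a uniform segment is atypical with probability at most $M\alpha$.

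\emph{Step 2: Most words of $U$ split into few typical segments.} Let $b_j(u)=\mu(U\mid u_{\le j})$. For $u\in U$ set $i_0=0$, and let $i_{t+1}$ be the first $j>i_t$ such that $b_j\ge Nb_{i_t}$ or $j=n$. This cuts $u$ into $k$ segments, where
\begin{equation}\label{eq:segments}
k\le\min\bigl\{n,\ 1+\log_N(1/\mu(U))\bigr\}.
\end{equation}
Now let $u$ be uniform in $U$, and condition on its prefix up to a cut point $i$. A given continuation up to time $j$ has probability $2^{-(j-i)}b_j/b_i$. If $j$ is the next cut point, then $b_j\le2b_{j-1}\le2Nb_i$. Summing over $j$ and using Step 1, the next segment is atypical with probability at most $2NnM\alpha$. Hence all segments of $u$ are typical, except with probability at most $2Nn^2M\alpha\le1/4$.

\emph{Step 3: A typical segment can be resampled.} Let $R_{ij}(u)$ be the probability that $h(u)$ is unchanged when $u_{(i,j]}$ is replaced by a uniform $v$. Let $X^+$ be the set of words within distance $s$ of $X$. Let $Y$ be the set of $u$ such that, for some $i<j$, the probability over $v$ that some hybrid lies in $X^+$ exceeds $\alpha/4$. By Markov's inequality and a union bound over $(i,j)$,
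\[
\mu(Y)\le n^2\cdot\frac4\alpha\,(n+1)^{s+1}\mu(X)\le\frac14N^{s+6}\mu(X)\le\frac14\mu(U).
\]
Suppose that $u\notin Y$ and that $u_{(i,j]}$ is typical, with fiber $F$. With probability at least $\alpha-\alpha/2-\alpha/4=\alpha/4$, the word $v$ lies in $F$, is linked to $u$, and produces no hybrid in $X^+$. For such a $v$, replace the segment of each hybrid by a nearest point of $F$. The first and last hybrids are unchanged. The resulting words all have the same final state, consecutive ones are within distance $2s+1=r$, and none of them lies in $X$. So $h$ is constant along them. We conclude that $R_{ij}(u)\ge\alpha/4$.

\emph{Step 4: Telescoping.} Let $g_j(u)=\mu(C\mid u_{\le j})$, where $C$ is the level set of $h$ that contains $u$. Thus $g_0(u)=\mu(C)$ and $g_n(u)=1$. Define
\[
Y_{ij}=\{u\in U:\ R_{ij}(u)\ge\alpha/4\ \text{ and }\ g_i(u)<N^{-5}g_j(u)\}.
\]
Fix a prefix $p$ of length $j$ and a level set $C\subseteq U$. Together they determine $g_i$ and $g_j$. With $v$ uniform on $(i,j]$ and $y$ a uniform suffix,
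\[
g_i=\pr_{v,y}(p_{\le i}\,v\,y\in C)\ \ge\ \E_y\bigl[\one\{py\in C\}\,R_{ij}(py)\bigr]\ \ge\ \frac\alpha4\,\pr_y(py\in C\cap Y_{ij}).
\]
If the last probability is nonzero then $g_i<N^{-5}g_j$. So in all cases
\[
\pr_y(py\in C\cap Y_{ij})\le4N^{-2}g_j=4N^{-2}\,\pr_y(py\in C).
\]
Summing over $C$ and averaging over $p$ gives $\mu(Y_{ij})\le4N^{-2}\mu(U)$. The union of all the sets $Y_{ij}$ therefore has measure at most $\mu(U)/4$.

Steps 2--4 exclude at most three quarters of $U$. Any remaining $u$ satisfies $g_{i_t}(u)\ge N^{-5}g_{i_{t+1}}(u)$ for every $t<k$. By~\eqref{eq:segments}, its level set has measure $g_0(u)\ge N^{-5k}\ge(\mu(U)/N)^5$.
\end{proof}

\section{Proof of Theorem~\ref{thm:separated}}

Let $\gamma=\varepsilon/(2dw)$, and let $s$ be given by Lemma~\ref{lem:steer} with $W=2w+1$, $\alpha=\gamma/(2w)$ and $\eta=1/4$. Put $r=2s=O(wK\log K)$. At every node use $\lambda=\tau/2$ and $\kappa=\theta^2\tau/5$. By Lemma~\ref{lem:sampling} with $E=4\gamma^{-2}$, a batch size of $d^{O(r)}/(\tau^2\delta)$ makes all averages accurate to within $\kappa$, with probability at least $1-\delta$. We assume this from now on.

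We show by induction on $j$ that $h_{[j]}$ has at most $w$ symbols, that the symbol of a prefix $u$ determines the function $f(u,\cdot)$, and that $\mu(h_{[j]}=\bot)\le2wj\gamma$. This is clear for $j=1$.

Suppose that it holds up to $j-1$. Then $z=z_{[j]}$ has at most $2w$ symbols and is computed by an automaton of width $2w+1$. Each symbol $c$ determines a function $f_c$ of the suffix, and
\[
G(c,c')=\pr(\cE_{cc'})\bigl(\lambda-\mu(f_c\ne f_{c'})\bigr),
\]
with $\cE_{cc'}$ as in the proof of Lemma~\ref{lem:layer}. If $f_c\ne f_{c'}$, this is at most $0$, so $c$ and $c'$ are not joined.

Now let $f_c=f_{c'}$, and suppose that both symbols have measure at least $\alpha$. By Lemma~\ref{lem:steer}, at least half of all words are within distance $s$ of both $z^{-1}(c)$ and $z^{-1}(c')$. So the points of $z^{-1}(c)$ that are within distance $r$ of $z^{-1}(c')$ have measure at least $\frac12(d+1)^{-s}\ge\theta$. By~\eqref{eq:theta}, $\pr(\cE_{cc'})\ge\theta^2$. Hence $\hat G(c,c')\ge\theta^2\tau/2-\kappa>\kappa$, and the two symbols are joined.

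Every component that is kept contains a symbol of measure at least $\gamma/(2w)=\alpha$. Distinct kept components thus have distinct functions $f_c$, and there are at most $w$ such functions. The discarded components have total measure at most $2w\gamma$. This completes the induction.

At the root, $f$ is constant on each symbol. Each symbol has measure at least $\gamma>\kappa$, so its readout weight has the right sign. The error is therefore at most $\mu(h_{[d]}=\bot)\le\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:rev}}

\begin{lemma}[\cite{BRRY14}]\label{lem:minprob}
A nonempty set recognized by a reversible width-$W$ automaton has measure at least $2^{1-W}$.
\end{lemma}

\begin{proof}
Consider the distribution of the state under a uniform input. The size of its support never decreases. If the size stays the same in a step, both permutations map the old support onto the new one, so the least positive probability does not decrease. In each of the at most $W-1$ other steps, that probability at most halves.
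\end{proof}

Relabel the states of the target at each time so that every $\pi_{j,0}$ is the identity, and write $\pi_j=\pi_{j,1}$. Let $f_{j,q}$ be the function of the suffix that the target computes from state $q$ at time $j$. Write $q\equiv_jq'$ if $f_{j,q}=f_{j,q'}$. If $q\equiv_{j-1}q'$, then both $q\equiv_jq'$ and $\pi_j(q)\equiv_j\pi_j(q')$.

Consider one head, and let $R_j\subseteq[w]$ be the range of $h_j$. At layer $j$, call a pair $(q,q')\in[w]^2$
\begin{itemize}
\item \emph{valid} if $\pi_j(q)\equiv_jq'$;
\item \emph{exposed} if $h_{j-1}(u)=q$ and $h_{j-1}(u')=q'$ for some $u,u'\in\{0,1\}^{j-1}$ with $\dist(u,u')\le1$.
\end{itemize}
Call $\sigma_j$ \emph{correct} if $(q,\sigma_j(q))$ is valid for all $q\in R_{j-1}$. If $\sigma_1,\dots,\sigma_j$ are correct, then induction on $j$ shows that $h_j(u)$ is $\equiv_j$-equivalent to the state of the target, for every $u$. In particular, if all layers are correct then $f$ is a function of $h_d$.

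The \emph{ideal run} of a head uses the same random choices and the same rule for breaking ties between matchings. Its graph at each layer is the set of pairs that are both valid and exposed. It does not depend on the data.

\subsection{Few guesses are needed}

\begin{lemma}\label{lem:guess}
With probability at least $w^{-w^2}$, all layers of the ideal run are correct.
\end{lemma}

\begin{proof}
Let $P_j=\{(q,\sigma_i(q)):\ i\le j,\ q\in R_{i-1}\}\subseteq[w]^2$. Every pair in $P_{j-1}$ is exposed at layer $j$. To see this, take a word $p$ with $h_{i-1}(p)=q$ and compare $p\,00\cdots0$ with $p\,10\cdots0$.

Let $k_j$ be the number of states of $R_{j-1}$ that the maximum matching at layer $j$ leaves without an image. The valid pairs form a disjoint union of complete bipartite graphs with equal sides, one for each class of $\equiv_j$. So the matching extends to a permutation consisting of valid pairs. Given the past, the random completion agrees with this permutation on the $k_j$ unmatched states with probability at least $w^{-k_j}$. In that case $\sigma_j$ is correct.

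Suppose that $\sigma_j$ is correct. Among the pairs $(q,\sigma_j(q))$ with $q\in R_{j-1}$, those that lie in $P_{j-1}$ are valid and exposed, and they form a matching. By maximality there are at most $|R_{j-1}|-k_j$ of them. Hence
\[
|P_j|\ge|P_{j-1}|+k_j.
\]
Backward induction on $j$ now shows that, given correct layers $1,\dots,j$, all later layers are correct with probability at least $w^{-(w^2-|P_j|)}$. Take $j=0$.
\end{proof}

By the choice of $J$, some head has a correct ideal run, except with probability $\delta/4$. We fix such a head. This choice is independent of the data.

\subsection{The gradient recovers the ideal graph}

\begin{lemma}\label{lem:count}
Let $F\subseteq\{0,1\}^d$ have $\mu(F)\ge4^{-w^2}$, and let $S\subseteq[d]$ have $|S|\le2$. Consider a stationary batch of lag-two pairs. The number of pairs with $x\in F$, and the number with $x\in F$ and $\Delta=S$, both lie between $\frac12$ and $\frac32$ times their means, except with probability $4\exp(-c\,16^{-w^2}B/d^2)$. Here $c>0$ is a universal constant.
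\end{lemma}

\begin{proof}
We use Hoeffding's inequality for Markov chains~\cite{LP04}. For a stationary reversible chain whose second eigenvalue is at most $\lambda_0\in[0,1)$, the average of $B$ successive values of a $[0,1]$-valued function deviates from its mean by $t$ or more with probability at most $2\exp(-2\frac{1-\lambda_0}{1+\lambda_0}Bt^2)$. Apply it to the two-step walk with $\lambda_0=1-1/d$. The number of visits to $F$ is then $(1\pm\frac18)\mu(F)B$, except with probability $2\exp(-\mu(F)^2B/(64d))$.

The increments $\Delta$ that follow successive visits to $F$ are i.i.d., and each equals $S$ with probability at least $(2d)^{-2}$. Chernoff's inequality, applied to the first $\lceil\frac78\mu(F)B\rceil$ and the first $\lfloor\frac98\mu(F)B\rfloor$ of them, completes the proof.
\end{proof}

Fix a layer $j$ of the ideal run and a pair $(q,q')$. Only the increments $S=\{j\}$ and $S=\{i,j\}$ with $i<j$ contribute to the entry $\hat G((q,1),(q',0))$. For each such $S$, write $x^S$ for $x$ with the coordinates in $S$ flipped, and let
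\[
F_S=\{x:\ x_j=1,\ h_{j-1}(x)=q,\ h_{j-1}(x^S)=q'\},\qquad F_S'=F_S\cap\{f(x)\ne f(x^S)\}.
\]
The pair $(h_{j-1}(x),h_{j-1}(x^S))$ is computed by a reversible automaton of width $w^2$. By Lemma~\ref{lem:minprob}, $\mu(F_S)$ is either zero or at least $2^{-w^2}$. Therefore
\[
m:=\sum_S\pr(\Delta=S)\,\mu(F_S)
\]
is zero if $(q,q')$ is not exposed, and is at least $2^{-w^2}/(4d^2)$ if it is. In the latter case $\lambda m\ge4\kappa$.

Since the earlier layers are correct, $\mu(F'_S)=p\,\mu(F_S)$ with $p=\mu(f_{j,\pi_j(q)}\ne f_{j,q'})$. If the pair is valid then $p=0$. Otherwise Lemma~\ref{lem:minprob}, applied to two copies of the target, gives $p\ge2^{-w^2}=4\lambda$. The expected entry is $m(\lambda-p)$. It is at least $4\kappa$ for pairs that are valid and exposed, and at most $0$ for all other pairs. So any estimate with error at most $\kappa$ recovers the ideal graph.

For the batch itself, apply Lemma~\ref{lem:count} to all the nonempty sets $F_S$ and $F'_S$. There are at most $2d^2w^2$ of them over all layers and pairs, so by the choice of $B$ its conclusion holds for all of them, except with probability $\delta/4$. A valid and exposed pair then has entry at least $\lambda m/2>\kappa$. An invalid pair has entry at most $\frac32\lambda m-\frac12pm\le0$, and a pair that is not exposed has entry $0$. By induction on $j$, the actual run of our head coincides with its ideal run.

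\subsection{Finishing the proof}

As in Lemma~\ref{lem:sampling}, at a cost of $\delta/4$ we may assume that the second batch is stationary and independent of the first. The heads and their possible readout signs give at most $2^wJ$ hypotheses. By Lemma~\ref{lem:minprob}, each of them either equals $f$ or has error at least $2^{-w^2}$, and each reachable final state of our head has measure at least $2^{-w}$.

We have $\log(2^wJ)=O(w^2\log w+\log(1/\delta))$. So by Lemma~\ref{lem:count}, except with probability $\delta/4$, every wrong hypothesis makes a mistake on the batch and every reachable final state of our head is visited. Our head then receives the correct readout and makes no mistakes, and the output equals $f$. The four failure probabilities sum to at most $\delta$.

If the averages are instead known to within $\kappa$, the same two gaps, $2^{-w}$ and $2^{-w^2}$, ensure that the readout of our head and the choice of the output are correct. \qed

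\section{Proof of Theorem~\ref{thm:lower}}

Given $(Z,g(Z))$ with $Z$ uniform, append a parity bit to $Z$. This gives a uniform even-weight word $\bar Z$ with label $g(Z)$. Draw an independent uniform odd-weight word $O$, and let $\bar Z'$ be $\bar Z$ with a uniformly chosen coordinate flipped. Both $O$ and $\bar Z'$ have label $1$. Output one of
\[
(\bar Z,\bar Z),\qquad(O,O),\qquad(\bar Z,\bar Z'),\qquad(\bar Z',\bar Z)
\]
with probability $1/4$ each. This is exactly the law of a lag-one pair, which proves part 1.

For part 2, let $g$ range over the parities $\chi_S$ with $S\subseteq[d-1]$. Each $f_{\chi_S}$ is computed by a reversible automaton of width four. By part 1, the expectation of any query has the form
\[
\E\psi=a+\E[b(Z)\chi_S(Z)],
\]
where the number $a$ and the function $b$ do not depend on $S$, and $|b|\le1$. Let the oracle answer $a$ whenever this is within the allowed precision. By Parseval's identity, it can do so for all but at most $\xi^{-2}$ sets $S$.

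Fix the randomness of the algorithm, and let $\hat f$ be its output when all $T$ queries are answered in this way. Then $\hat f$ is the actual output for all but at most $T/\xi^2$ sets $S$. If $\mu(\hat f\ne f_{\chi_S})<1/8$, the error on even-weight words is less than $1/4$, so $\E[\hat f(\bar Z)\chi_S(Z)]>1/2$. By Parseval's identity again, this holds for fewer than four sets $S$. Averaging over the randomness of the algorithm and over a uniform $S$ gives
\[
\frac12\le\frac{T/\xi^2+4}{2^{d-1}},
\]
which is the claimed bound. \qed

\end{document}
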